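# Limits of scale-free network optimization: feasibility and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rebeschini and Tatikonda proposed that a min-cost flow on an expander can be reoptimized, after a local change of the external flow, at a cost independent of the number $n$ of vertices. We show that this is impossible when the new flow must obey the conservation law, as the output of their algorithm does, and we determine the true cost. Let $\varepsilon$ be the error allowed in the $\ell_2$-norm, and let $\Lambda=1+\log(\varepsilon^2n)$. In the worst case, a feasible update must change $\Theta(\varepsilon^{-2}\Lambda^2)$ edges, and finding one takes $\Theta(\varepsilon^{-1}\sqrt{n\Lambda})$ probes of the network. Without the conservation law, both quantities are $\Theta(\varepsilon^{-2})$. The lower bounds hold for quadratic costs on almost every regular graph of fixed degree. The upper bounds hold on every bounded-degree expander and for every fixed condition number. They match up to constant factors for all $\varepsilon$ between $n^{-1/2}$ and a small constant.

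## 1 Introduction

On an expander, the effect of a local perturbation on a strongly convex min-cost flow fades exponentially with the distance. Rebeschini and Tatikonda [RT16, RT19] quantified this decay of correlation and built an algorithm on it: freeze the flow outside a ball around the perturbation, and reoptimize inside. For condition numbers in a range below $2$, it is stated in [RT16] that this reaches error $\varepsilon$ in time $\mathrm{poly}(1/\varepsilon)$, whatever the size of the network. We ask for the best possible guarantee of this kind. The answer depends on whether the flow must be conserved. There are three contributions.

**1) Local updates: the role of conservation.** In Section 2 we give a counterexample to the error bound of [RT16]. On Ramanujan graphs of large girth, a feasible update of bounded size has error bounded away from zero. A scale-free algorithm does exist if small violations of the conservation law are tolerated. It costs $O(\varepsilon^{-2})$ for every fixed condition number.

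**2) The price of feasibility: lower bounds.** In Section 3 we prove that, on a random regular graph, the support of an accurate feasible update contains $\Omega(\varepsilon^{-2}\Lambda^2)$ edges and $\Omega(\varepsilon^{-2}\Lambda)$ independent cycles. The first bound applies even if the whole network is known. The second forces every adaptive randomized algorithm to make $\Omega(\varepsilon^{-1}\sqrt{n\Lambda})$ probes. On general expanders, deterministic algorithms need $\Omega(n)$ probes.

**3) Optimal algorithms.** In Section 4 we attain both the edge bound and the randomized probe bound with one algorithm. Its main ingredient is a standalone routing theorem: branching random walks connect any $N$ unit sources to any $N$ unit sinks in an expander in time $O(\sqrt{nN})$, with energy $O(N\log(2n/N))$.

For fixed degree, spectral gap and condition number, the worst-case costs are as follows.

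| Update | Edges changed | Probes (randomized) |
|---|---|---|
| not required to be feasible | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |
| feasible | $\Theta(\varepsilon^{-2}\Lambda^2)$ | $\Theta(\varepsilon^{-1}\sqrt{n\Lambda})$ |

**Remark 1 (Connection with previous work).** The counterexample is a finite form of the classical difference between free and wired currents on a tree [BLPS01].

The closest complexity result is due to Alon, Grønlund, Jørgensen and Larsen [AGJL23]. They show that finding *one* path between two given vertices of an expander takes $\Theta(\sqrt n)$ probes. Like them, and like [GR02], we use a birthday estimate in a random regular graph. The new part of our lower bound is the number of cycles that a given accuracy requires. This gives the sharp dependence on $\varepsilon$, and a bound above $\sqrt n$ even for constant $\varepsilon$. Our routing theorem extends their upper bound from one path to $N$. The use of random walks for routing in expanders goes back at least to [BFU94].

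For quadratic costs, the optimal *value* can be estimated with a number of probes independent of $n$, and nearly tight bounds appear in [CWY26]. The existence of accurate feasible flows on $O(\varepsilon^{-2}\log^2n)$ edges follows in that case by sampling paths, using the $\ell_1$ bound of [KM11]. The choice of a best support of given size is studied in [CLSWZ19]. The local algorithm of [LS25], for congestion, leaves a residual demand that is then removed by a global computation.

Lemma 5 adapts known ideas: local push [ACL06], the divisible sandpile [LP09], flow diffusion [FWY20] and dual relaxation [BHT87]. In Appendix B we use it to control a demand that is small only in $\ell_1$. That use is borrowed from the obstacle decompositions of [OSS26, W26].

**Remark 2 (Notation).** We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_0$ for the number of nonzero entries of $x$. The indicator vector of a vertex $v$ is $\chi_v$, the all-one vector is $\mathbf 1$, and the pseudoinverse of $A$ is $A^+$. The *cycle rank* of a graph is its number of edges, minus its number of vertices, plus its number of components. It does not increase on passing to a subgraph. For a flow $y$, $\operatorname{cyc}(y)$ is the cycle rank of the graph formed by the edges with $y_e\ne0$. Implied constants may depend on the parameters $k,\gamma,Q,\zeta,\kappa$ introduced below, but not on $n$ or $\varepsilon$. We do not optimize this dependence.

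## 2 Local updates: the role of conservation

Let $G=(V,E)$ be a simple graph on $n$ vertices, with arbitrarily oriented edges, incidence matrix $A\in\mathbb R^{V\times E}$ and Laplacian $L=AA^T$. We call $G$ a *$(k,\gamma)$-expander* if its degrees are at most $k$ and the second smallest eigenvalue of $L$ is at least $\gamma>0$. In that case $\|A^+q\|\le\|q\|/\sqrt\gamma$ for all $q$. If $G$ is regular, $\mu$ denotes the second largest absolute value among its adjacency eigenvalues.

Each edge has a twice continuously differentiable cost with $0<\alpha\le f_e''\le\beta$. Put $Q:=\beta/\alpha$ and $f(x):=\sum_ef_e(x_e)$. For $\mathbf 1^Tb=0$, let $x^\star(b)$ minimize $f$ subject to $Ax=b$. We are given $x^\star(b)$ and a *local perturbation* $p$, meaning that
$$\mathbf 1^Tp=0,\qquad \|p\|_1\le2,\qquad \|p\|_0\le\zeta$$
for a fixed $\zeta$. The bound on $\|p\|_1$ is a normalization. The goal is to approximate $y^\star:=x^\star(b+p)-x^\star(b)$.

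**Definition 3 (Updates and probes).** An update $y\in\mathbb R^E$ is *$\varepsilon$-accurate* if $\|y-y^\star\|\le\varepsilon$, and *feasible* if $Ay=p$. An algorithm knows $V$, $p$, $\varepsilon$ and the parameters. A *probe* of any vertex of its choice reveals the incident edges, with their endpoints, costs and current flows. The output must be supported on revealed edges.

The last requirement loses nothing for lower bounds on running time, because an algorithm can probe an endpoint of each edge it outputs. When we bound running time from above, we charge one unit for a probe, a real arithmetic or rounding operation, a random choice, a dictionary operation, or an evaluation of $f_e'$ or its inverse.

All our lower bounds use the *electrical instance* on an edge $\{s,t\}$:
$$f_e(x)=x^2/2,\qquad b=0,\qquad p=\chi_s-\chi_t.$$
Here $Q=1$ and $y^\star=A^+p$. Since $y^\star$ is orthogonal to $\operatorname{Ker}(A)$, every feasible $y$ satisfies
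$$\|y-y^\star\|^2=\|y\|^2-\|y^\star\|^2.\tag{1}$$

### 2.1 Frozen boundaries: a counterexample

**Proposition 4 (Small feasible updates are inaccurate).** Let $G$ be connected and $k$-regular, with girth greater than $g\geq1$. There is an edge on whose electrical instance every feasible update satisfies
$$\|y-y^\star\|^2\ge\frac{g^2}{g^2+\|y\|_0}-\frac2k.$$

*Proof.* The values of $\|y^\star\|^2$ for the $kn/2$ edges sum to $\operatorname{tr}(A^+A)=n-1$. Choose an edge $\{s,t\}$ with $\|y^\star\|^2\le2/k$. Suppose that $y$ sends $1-\theta$ from $s$ to $t$ along this edge. The rest of $y$ is a flow of value $\theta$ in a graph where $s$ and $t$ are at distance at least $g$, so its $\ell_1$-norm is at least $|\theta|g$. By Cauchy–Schwarz,
$$\|y\|^2\ge(1-\theta)^2+\frac{\theta^2g^2}{\|y\|_0}\ge\frac{g^2}{g^2+\|y\|_0}.$$
Now apply (1). ∎

The theorem "Error localized algorithm" in [RT16, Section 4.2] assumes, for regular graphs, that $\rho:=Q-1+Q\mu/k<1$. It asserts that the optimal feasible update inside a subgraph has error $O(\rho^r)$, uniformly in $n$. Here $r$ is the distance from the support of $p$ to the boundary of the subgraph.

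There are $6$-regular graphs with $\mu\le2\sqrt5$ and arbitrarily large girth [LPS88]. Their electrical instances have $\rho\le\sqrt5/3$. Yet for balls of any fixed radius, Proposition 4 gives a squared error of at least $2/3-o(1)$ as the girth grows. So that theorem fails, and so does the dimension-free complexity bound deduced from it.

The faulty step is in the proposition "Eigenvalues interlacing" of [RT16, Appendix C]. Its proof bounds the degrees of a subgraph from below by the minimum degree of $G$. In our example the subgraph is a tree, and its random walk has eigenvalue $-1$. The results of [RT16] on sensitivity and decay of correlation do not use this step.

### 2.2 Scale-free updates without conservation

For a potential $\phi\in\mathbb R^V$, define the update $y(\phi)$ by
$$f_e'\big(x^\star(b)_e+y(\phi)_e\big)=f_e'\big(x^\star(b)_e\big)+(A^T\phi)_e .$$
Thus $y(\phi)_e$ is a function of $(A^T\phi)_e$ that vanishes at zero and has slope in $[1/\beta,1/\alpha]$. In an electrical instance, $y(\phi)=A^T\phi$. The next lemma is proved in Appendix A.

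**Lemma 5 (Spreading).** Let $G$ be a $(k,\gamma)$-expander, let $\delta>0$, and let $p\in\mathbb R^V$ be any vector with $\|p\|_1\le\delta n/2$. There is a potential $\phi$ such that, with $q:=p-Ay(\phi)$,
$$\|\phi\|_0\le\|p\|_1/\delta,\qquad\|q\|_\infty\le2\delta,\qquad\|q\|_1\le\|p\|_1.$$
If $p$ is a local perturbation, then $y(\phi)$ can be computed deterministically in time $O(1+1/\delta)$.

**Corollary 6 (Infeasible updates).** For a local perturbation and $\delta n\ge4$, the update of Lemma 5 satisfies
$$\|y(\phi)\|_0\le2k/\delta,\qquad\|y(\phi)-y^\star\|\le2Q\sqrt{\delta/\gamma}.$$
In particular, for $\varepsilon\le1$, an $\varepsilon$-accurate update can be found with $O(\varepsilon^{-2})$ probes.

*Proof.* The first bound holds because $y(\phi)$ vanishes on edges that do not meet the support of $\phi$. Put $\Delta:=y^\star-y(\phi)$, so that $A\Delta=q$. By the optimality conditions,
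$$\Gamma:=\nabla f(x^\star(b)+y^\star)-\nabla f(x^\star(b)+y(\phi))$$
lies in $\operatorname{Im}(A^T)$. It is therefore orthogonal to $\Delta-A^+q$, and
$$\alpha\|\Delta\|^2\le\langle\Gamma,\Delta\rangle=\langle\Gamma,A^+q\rangle\le\beta\|\Delta\|\,\|q\|/\sqrt\gamma .$$
The second bound follows from $\|q\|^2\le\|q\|_\infty\|q\|_1\le4\delta$. For the last claim take $\delta=\gamma\varepsilon^2/(4Q^2)$. If $\delta n<4$, probe all vertices instead. ∎

## 3 The price of feasibility: lower bounds

We first prove a deterministic statement about graphs that are mostly tree-like near the perturbed edge. It tolerates many cycles near that edge, which allows us to reach accuracies as small as $n^{-1/2}$.

### 3.1 Accurate feasible updates contain many cycles

Let $G$ be $k$-regular with $k\ge3$, put $d:=k-1$, and fix an edge $\{s,t\}$. The *level* of a vertex is its distance from $\{s,t\}$. We declare $s$ and $t$ *clean*. A vertex of level $j\ge1$ is clean if it has exactly one neighbor of level at most $j$, called its parent, and this parent is clean.

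The clean vertices induce a tree, and each has $d$ neighbors on the next level. If $n_j$ counts the clean vertices of level $j$, then $n_j\le2d^j$. Define the *defect* at radius $R$ by
$$\eta_R:=1-\frac{n_R}{2d^R}.$$

**Theorem 7 (Edges and cycles of an accurate update).** Let $G$ be a $k$-regular $(k,\gamma)$-expander. Let $h\ge1$ and $m\ge m_0:=\max\{12,\log_2(150^2/\gamma)\}$ be integers, put $K:=d^h$, and assume that $\eta_{h+m}\le d^{-m}/8$. In the electrical instance on $\{s,t\}$, let $\|y-y^\star\|\le1/(50\sqrt K)$. Then $\|y\|_0\ge K$. If $y$ is also feasible, then
$$\|y\|_0\ge Km^2,\qquad\operatorname{cyc}(y)\ge K(m-1)/2.$$

The proof is in Appendix B. Its idea is that accuracy forces a flow of order $1/K$ into each of $K$ disjoint trees of depth $m$. Conservation forces this flow to cross all $m$ layers. To do so with little energy, it must split into at least $m$ strands in each tree. A feasible flow has no dead ends, so the splits create cycles.

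### 3.2 Randomized algorithms

Let $G$ be a uniformly random simple $k$-regular graph on $\{1,\dots,n\}$, with $kn$ even. Let $s=1$, and let $t$ be a uniformly random neighbor of $s$. We use two known facts, for fixed $k\geq3$ and $n\to\infty$.

* For each $\gamma<k-2\sqrt{k-1}$, we have $\mu\le k-\gamma$ with probability tending to one [F08, B20].
* Attach $k$ half-edges to each vertex and pair them uniformly at random. The result is simple with probability at least some $\omega=\omega(k)>0$. Conditioned on being simple, it is distributed as $G$ [B80].

In this *pairing model* we take $t$ to be the vertex joined to the first half-edge of $s$. The following estimate is proved in Appendix B.

**Lemma 8 (Defect of a random graph).** There is a constant $C_k$ such that $\mathbf E\,\eta_R\le C_kd^R/n$ for all $R\ge1$ and all large $n$.

**Theorem 9 (Lower bounds).** Fix $k\ge3$ and $0<\gamma<k-2\sqrt{k-1}$. There is $c>0$ such that the following holds for the electrical instance on $\{s,t\}$, for all large $n$ and all $n^{-1/2}\le\varepsilon\le1/(50\sqrt{k-1})$. Put $\Lambda:=1+\log(\varepsilon^2n)$.

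(a) With probability at least $0.95$, we have $\mu\le k-\gamma$, every $\varepsilon$-accurate update has $\|y\|_0\ge c\,\varepsilon^{-2}$, and every feasible $\varepsilon$-accurate update has
$$\|y\|_0\ge c\,\varepsilon^{-2}\Lambda^2,\qquad\operatorname{cyc}(y)\ge c\,\varepsilon^{-2}\Lambda.$$

(b) Suppose that an algorithm makes at most $M$ probes and returns a feasible $\varepsilon$-accurate update with probability at least $1/2$, over the instance and its own randomness. Then
$$M\ge c\,\varepsilon^{-1}\sqrt{n\Lambda}.$$

*Proof.* We may assume $\varepsilon^2n\ge C_0$ for a large constant $C_0$. Otherwise we apply the result with $\sqrt{C_0/n}$ in place of $\varepsilon$, which changes the bounds only by constant factors.

(a) Let $h$ be the largest integer with $d^h\le(50\varepsilon)^{-2}$. Then $h\ge1$ and $K=\Theta(\varepsilon^{-2})$. Let $m$ be the largest integer with $C_kd^{h+2m}\le n/800$. Then $m=\frac12\log_d(\varepsilon^2n)+O(1)$. For $C_0$ large, this gives $m\ge m_0$ and $m=\Theta(\Lambda)$. By Lemma 8 and Markov's inequality, $\eta_{h+m}\le d^{-m}/8$ with probability at least $0.99$. If $\mu\le k-\gamma$, then $G$ is a $(k,\gamma)$-expander. Theorem 7 now gives (a).

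(b) At the cost of one more probe, assume that $s$ is probed first. Since $\Lambda\le\varepsilon^2n$, we may also assume $M\le n/4$. Run the algorithm in the pairing model, stopping it if it sees a loop or a repeated edge. Generate the pairs one at a time, as the probes require them.

At most $kM$ pairs are generated, and at most $(k+1)M$ vertices are seen. A new pair increases the cycle rank of the revealed graph only if the partner half-edge belongs to a vertex already seen, counting the probed vertex as seen. The partner is uniform among at least $kn-2kM\ge kn/2$ half-edges. So this event has conditional probability at most $2(k+1)M/n$, and the expected cycle rank of the revealed graph is at most $2k(k+1)M^2/n$.

With probability at least $0.45\,\omega$, the graph is simple, the conclusion of (a) holds, and the algorithm succeeds. The revealed graph then contains the support of $y$, so its cycle rank is $\Omega(\varepsilon^{-2}\Lambda)$. Hence $M^2/n=\Omega(\varepsilon^{-2}\Lambda)$. ∎

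The instances in (a) have $\rho=\mu/k\le1-\gamma/k$, so they satisfy the hypothesis of [RT16].

### 3.3 Deterministic algorithms

A ball is one deterministic choice of the region to reoptimize. On general expanders, no deterministic choice saves more than a constant factor over reading the whole network. The graphs used here are not regular, and we do not claim the hypothesis of [RT16] for them.

**Proposition 10 (Randomness is necessary).** There are $\gamma_0,\varepsilon_1>0$ such that the following holds for infinitely many $n$. A deterministic algorithm that returns a feasible $\varepsilon_1$-accurate update for all electrical instances on $n$-vertex $(3,\gamma_0)$-expanders makes more than $n/40$ probes on one of them.

*Proof.* Take a cubic expander on $2\ell\ge8$ vertices, and subdivide every edge. The resulting graph $H$ has $5\ell$ vertices, of which $3\ell$ have degree two. Subdivision changes edge expansion by at most a constant factor. By Cheeger's inequality, the gap of its Laplacian $L_H$ is therefore bounded below.

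For a set $U$ of vertices of degree two, form $G_U$ from two copies of $H$ by joining the two copies of each $u\in U$. This graph has $n=10\ell$ vertices. Its Laplacian acts as $L_H$ on vectors that are symmetric under exchange of the copies, and as $L_H+2\operatorname{diag}(\mathbf 1_U)$ on antisymmetric vectors. Suppose $|U|\ge5\ell/2$. If $\phi$ is a vector on $H$ with projection $\bar\phi$ on the constants, then $\|\bar\phi\|\le\sqrt2\|\bar\phi\mathbf 1_U\|$, so
$$\|\phi\|\le\sqrt2\,\|\phi\mathbf 1_U\|+(1+\sqrt2)\|\phi-\bar\phi\|.$$
Hence every such $G_U$ is a $(3,\gamma_0)$-expander, for an absolute constant $\gamma_0$.

Let $s,t$ be the two copies of a vertex $u_0$ of degree two. Suppose that the algorithm always makes at most $n/40=\ell/4$ probes. Answer up to that many probes according to $G_{\{u_0\}}$. Let $U$ consist of $u_0$ and all vertices of degree two with neither copy probed. The answers are also correct for $G_U$, and $|U\setminus\{u_0\}|\ge5\ell/2$.

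No revealed edge other than $\{s,t\}$ joins the two copies, so a feasible output sends the whole unit along $\{s,t\}$. The effective resistance $r$ between $s$ and $t$ in $G_{U\setminus\{u_0\}}$ is at most $2/\gamma_0$. By the parallel law, $y^\star$ sends only $r/(1+r)$ along $\{s,t\}$. The error is thus at least $\gamma_0/(2+\gamma_0)$, and any smaller $\varepsilon_1$ gives a contradiction. ∎

## 4 Optimal algorithms

To match Theorem 9, we spread the perturbation until it consists of about $\varepsilon^{-2}\Lambda$ small packets. We then connect the positive packets to the negative ones.

### 4.1 Routing by branching random walks

**Theorem 11 (Sublinear routing).** Let $G$ be a $(k,\gamma)$-expander, let $\kappa\ge1$, and let $1\le N\le\kappa n$. Let $q\in\mathbb Z^V$ be given by its nonzero entries, with $\mathbf 1^Tq=0$, $\|q\|_\infty\le\kappa$ and $\|q\|_1\le2N$. In expected time $O(\sqrt{nN})$ one can find $z\in\mathbb Z^E$ such that
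$$Az=q,\qquad\|z\|_0\le\|z\|^2=O\big(N(1+\log(\kappa n/N))\big).$$

The proof is in Appendix C. Each unit of demand starts a slowly branching random walk, which ends with about $\sqrt{n/N}$ particles. This is enough for a constant fraction of the sources to meet distinct sinks. At the same time, the walks of different sources overlap only $O(N)$ times in expectation, which controls the energy.

### 4.2 Error analysis and complexity

**Theorem 12 (Optimal feasible reoptimization).** Let $G$ be a $(k,\gamma)$-expander, let $p$ be a local perturbation, and let $n^{-1/2}\le\varepsilon\le1$. There is a randomized algorithm that always returns a feasible $\varepsilon$-accurate update with
$$\|y\|_0=O(\varepsilon^{-2}\Lambda^2),$$
and makes $O(\varepsilon^{-1}\sqrt{n\Lambda})$ probes in expectation. When $\varepsilon^2n$ exceeds a constant, its expected running time obeys the same bound as its number of probes.

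*Proof.* Put $\delta:=\theta\varepsilon^2/\Lambda$, where the constant $\theta\in(0,1]$ is chosen below. If $\delta n<4$, then $\varepsilon^2n=O(1)$, and we probe all vertices and return $y^\star$. Assume $\delta n\ge4$ and $p\neq0$.

*Spreading.* Let $\hat y$ be the update of Corollary 6. Round each entry to a nearest multiple of $\delta$ to obtain $\bar y$. At most $2k/\delta$ entries are nonzero, so
$$\|\bar y-\hat y\|_1\le k,\qquad\|\bar y-y^\star\|=O(\sqrt\delta).$$
Let $Z$ be the support of $p$, and fix $v_0\in Z$. Since $\mathbf 1^Tp=0$, we can write
$$p=p'+\sum_{v\in Z\setminus\{v_0\}}r_v(\chi_v-\chi_{v_0}),\qquad p'\in\delta\mathbb Z^V,\quad0\le r_v<\delta.$$

*Routing.* The vector $q:=(p'-A\bar y)/\delta$ is integral and sums to zero. Put $\kappa:=k+\zeta+2$ and $N:=\kappa/\delta$. From
$$\delta q=(p'-p)+(p-A\hat y)+A(\hat y-\bar y)$$
we get $\|q\|_\infty\le\kappa$ and $\|q\|_1\le2N$. Apply Theorem 11, with these parameters, to $q$ and to each $\chi_v-\chi_{v_0}$. Call the resulting flows $z$ and $z^v$, and return
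$$y:=\bar y+\delta z+\sum_{v\in Z\setminus\{v_0\}}r_vz^v.$$

*Analysis.* By construction $Ay=p$. Since $1+\log(\kappa n/N)=1+\log(\delta n)\le\Lambda$, each routed flow has squared norm and support size $O(\Lambda/\delta)$. Therefore
$$\|y-y^\star\|=O(\sqrt{\delta\Lambda})=O(\sqrt\theta\,\varepsilon),$$
with a constant independent of $\theta$. Choose $\theta$ to make this at most $\varepsilon$. The support of $y$ has size $O(\Lambda/\delta)=O(\varepsilon^{-2}\Lambda^2)$. The expected time is $O(1/\delta+\sqrt{n/\delta})=O(\varepsilon^{-1}\sqrt{n\Lambda})$. ∎

By Markov's inequality, the algorithm can be stopped after $O(\varepsilon^{-1}\sqrt{n\Lambda})$ probes and still succeed with probability $0.9$. Together with Corollary 6 and Theorem 9, this proves all four entries of the table in Section 1. By (1), its second row also gives the worst-case support size and probe complexity of a unit $s$–$t$ flow whose energy is within $\varepsilon^2$ of the effective resistance.

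## Appendix A. Spreading: proof of Lemma 5

Write $p=p^+-p^-$ for the decomposition into positive and negative parts. We first spread $p^+$. Start from $\phi=0$, and call $w:=p^+-Ay(\phi)$ the *mass*. Its total is always $\|p^+\|_1$.

Put $\delta_j:=2^j\delta$, and let $j_0\ge0$ be least with $\|p\|_1\le4\delta_{j_0}$. Run stages $j=j_0,\dots,0$ with the following rule:

> While some vertex $v$ has $w_v>2\delta_j$, raise $\phi_v$ by $\alpha\delta_j/k$.

A raise moves a positive amount of mass, at most $\delta_j/k$, from $v$ to each neighbor. So $w$ stays nonnegative. A vertex raised in stage $j$ holds more than $\delta_j$ for the rest of that stage, and more than $\delta$ in all later stages. Thus at most $\|p\|_1/\delta_j\le n/2$ vertices are raised in stage $j$, and at most $\|p^+\|_1/\delta$ are raised in total.

We next bound the length of stage $j$. Let $\phi^0,w^0$ be the values at its start, so that $\|w^0\|_\infty\le4\delta_j$. At any moment of the stage, put $u:=\phi-\phi^0\ge0$. Since $\|u\|_0\le n/2$, the component of $u$ orthogonal to $\mathbf 1$ has squared norm at least $\|u\|^2/2$. Hence
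$$\frac{\gamma}{2\beta}\|u\|^2\le\frac1\beta\|A^Tu\|^2\le\langle A^Tu,\,y(\phi)-y(\phi^0)\rangle=\langle u,w^0-w\rangle\le4\delta_j\|u\|_1.$$
Also $\|u\|_1^2\le(\|p\|_1/\delta_j)\|u\|^2$. Together these give $\|u\|_1\le8\beta\|p\|_1/\gamma$. So the stage ends after at most $8kQ\|p\|_1/(\gamma\delta_j)$ raises. Summing over $j$ gives $O(\|p\|_1/\delta)$ raises.

Let $\phi^1$ and $w^+$ be the final potential and mass. Now spread $p^-$ in the same way, starting from $\phi^1$, *lowering* potentials, and using the mass $w^-:=p^-+A(y(\phi)-y(\phi^1))$. The argument above uses only the bounds on the slopes, so it applies again.

At the end, $q=w^+-w^-$ with $0\le w^\pm\le2\delta$ and $\|w^\pm\|_1=\|p^\pm\|_1$. This proves the three inequalities. For the running time, keep a queue of the vertices above the threshold. Rebuild it at the start of stage $j$ by scanning the $O(\zeta+\|p\|_1/\delta_j)$ vertices of positive mass. ∎

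## Appendix B. Flows in tree-like graphs

There are $dn_{j-1}-n_j$ edges from clean vertices of level $j-1$ to vertices of level $j$ that are not clean. By telescoping,
$$\sum_{j=1}^R(dn_{j-1}-n_j)\,d^{-j}=2\eta_R.\tag{2}$$

### B.1 Proof of Theorem 7

Put $R:=h+m$ and $\eta:=\eta_R$.

**An approximation of the optimal flow.** Let $\mathcal T$ be the set of clean vertices of level at most $R$. For $v\in\mathcal T$ of level $j$, set $\phi_v:=\pm d^{-j}/k$. The sign is positive for $s$ and its descendants, and negative for $t$ and its descendants. Set $\phi:=0$ outside $\mathcal T$.

If each of the $d$ next-level neighbors of $v\in\mathcal T$ had potential $\phi_v/d$, we would have $(L\phi)_v=p_v$. Indeed, at $s$ the value would be $1+1/k-1/k=1$, and at a vertex of positive level it would be $k\phi_v-d\phi_v-\phi_v=0$. Accounting for the neighbors outside $\mathcal T$ gives
$$p-L\phi=\sum_{\{v,w\}\in E:\ v\in\mathcal T,\ w\notin\mathcal T}\phi_v\,(\chi_w-\chi_v/d).$$
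In each term, $v$ has some level $j-1$ and $w$ has level $j$. The term then has $\ell_1$-norm $d^{-j}$.

Let $q_1$ collect the terms with $j\le R$, and let $q_2$ collect those with $j=R+1$. By (2), $\|q_1\|_1\le2\eta$. The sum $q_2$ has at most $2d^{R+1}$ terms, and each vertex appears in at most $k$ of them. So $\|q_2\|_1\le2$ and $\|q_2\|_\infty\le d^{-R}$, which gives $\|q_2\|^2\le2d^{-m}/K$.

Apply Lemma 5 to $q_1$ with $\delta=1/K$. This is allowed because $n\ge n_R\ge K$ and $\eta\le1/8$. We obtain $\phi'$ with
$$\|\phi'\|_0\le2\eta K,\qquad\|q_1-L\phi'\|^2\le4\eta/K\le d^{-m}/(2K).$$
Put $\tilde y:=A^T(\phi+\phi')$. Then $y^\star-\tilde y=A^+(q_1-L\phi'+q_2)$, and the choice of $m_0$ gives
$$\|y^\star-\tilde y\|\le\frac{3}{\sqrt{\gamma d^mK}}\le\frac1{50\sqrt K}.$$
Consequently
$$\|y-\tilde y\|^2\le\frac1{625K}.\tag{3}$$

**Good branches.** Call a clean vertex of level $h$ *full* if it has $d^m$ clean descendants of level $R$. If there are $F$ full vertices, then
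$$2Kd^m(1-\eta)=n_R\le Fd^m+(2K-F)(d^m-1).$$
Hence $2K-F\le2Kd^m\eta\le K/4$.

The *branch* of a full vertex consists of the edge to its parent, called the *stem*, and the edges of the complete $d$-ary tree of depth $m$ below it. The stem is layer $0$, and layer $i$ has $d^i$ edges for $1\le i\le m$. Different branches share no edges.

Each vertex meets at most $d$ branches, so the support of $\phi'$ meets at most $2d\eta K\le K/4$ of them. Put $a:=(k-2)/k\ge1/3$. By (3), the restriction of $y-\tilde y$ has norm greater than $a/(5K)$ on at most $225K/625<K/2$ branches. Discard both kinds. At least $K$ branches remain, and we call them *good*.

Fix a good branch and orient its edges away from $\{s,t\}$. On layer $i$ we have $\tilde y_e=\pm ad^{-h-i}$, with one sign throughout the branch. Multiply $y$ and $\tilde y$ by $\pm K/a$. Then $\tilde y_e=d^{-i}$ on layer $i$, and $y-\tilde y$ has norm at most $1/5$ on the branch. In particular, $y\ge4/5$ on the stem. This proves $\|y\|_0\ge K$.

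**Counting edges.** Now let $y$ be feasible. Within a good branch, let $S$ be the connected component of the stem among the edges with $y_e\neq0$. Call the vertices of $S$ of levels $h,\dots,R-1$ *interior*. At an interior vertex, $p$ vanishes, all incident edges of $G$ belong to the branch, and those carrying flow belong to $S$.

Conservation therefore shows that the net flow through every layer of $S$ equals the flow on the stem. So $y$ has $\ell_1$-norm at least $\frac45\cdot\frac m2=\frac{2m}5$ on the layers $i>m/2$ of $S$. Since $m\ge12$, its $\ell_2$-norm there is at most
$$\frac15+\Big(\sum_{i>m/2}d^{-i}\Big)^{1/2}\le\frac25.$$
By Cauchy–Schwarz, these layers of $S$ contain at least $m^2$ edges. Summing over the good branches gives $\|y\|_0\ge Km^2$.

**Counting cycles.** Let $H$ be the graph formed by the support of $y$. By conservation, every vertex of $H$ other than $s$ and $t$ has degree at least two. So the layers of $S$ do not decrease in size, and the last one has at least $m$ edges.

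The sum of $\deg_H(v)-2$ over the interior vertices of $S$ equals the size of the last layer minus one. It is therefore at least $m-1$. Different branches have disjoint interiors. All other vertices of $H$ contribute nonnegative terms, except that $s$ and $t$ may each contribute $-1$. Hence
$$\operatorname{cyc}(y)\ge1+\frac12\sum_{v\in H}(\deg_H(v)-2)\ge1+\frac{K(m-1)-2}{2}=\frac{K(m-1)}2.\qquad∎$$

### B.2 Proof of Lemma 8

Since $\eta_R\le1$, we may assume $8d^{R+1}\le n$. In the pairing model, first reveal the edge $\{s,t\}$, and stop if it is a loop. In stage $j=0,\dots,R$, pair the remaining half-edges of the vertices of level $j$, one at a time. Call a pair a *collision* if the partner belongs to a vertex already discovered. Let $\xi_j$ count the collisions in stage $j$.

Stage $j$ creates at most $2d^{j+1}$ pairs, and at most $4d^{j+1}\le n/2$ vertices have been discovered by its end. Each pair is thus a collision with conditional probability at most $8d^{j+1}/n$. So $\mathbf E\,\xi_j\le16d^{2j+2}/n$.

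Suppose that the graph is simple. Let $w$ be a vertex of level $j$ that is not clean but has a clean neighbor of level $j-1$. Then $w$ has at least two neighbors of level at most $j$. One of the corresponding edges discovered $w$, and any other is a collision in stage $j-1$ or $j$. A collision has two endpoints, each of degree $k$, so
$$dn_{j-1}-n_j\le2k(\xi_{j-1}+\xi_j).$$
Insert this in (2) and condition on simplicity:
$$\mathbf E\,\eta_R\le\frac k\omega\sum_{j=1}^Rd^{-j}\,\frac{32d^{2j+2}}n\le\frac{64kd^2}{\omega}\cdot\frac{d^R}n.\qquad∎$$

## Appendix C. Proof of Theorem 11 in Section 4

Represent $q$ by unit sources and equally many unit sinks, with at most $\kappa$ at each vertex. We describe a trial that connects a constant fraction of them. In Sections C.1 and C.2, $N\ge1$ denotes the exact number of sources.

### C.1 Branching walks and their collisions

The matrix $P:=I-L/(2k)$ is symmetric, stochastic and positive semidefinite. One step of its walk costs one probe. On $\mathbf 1^\perp$ its norm is at most $\lambda:=1-\gamma/(2k)$. In particular,
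$$P^t_{vw}\le1/n+\lambda^t.\tag{4}$$

Fix an integer $\ell\geq1$ with $\lambda^\ell\le1/16$. Let $J\ge1$ be least such that $D:=2^J\ge\sqrt{\kappa n/N}$. Then
$$\kappa n/N\le D^2\le4\kappa n/N.\tag{5}$$

Each source and each sink independently starts one particle at its vertex. In each of $J$ generations, every particle splits in two, and the two take $\ell$ independent steps of $P$. After $T:=\ell J$ steps, each source and each sink has $D$ final particles. The total number of steps is at most $4\ell ND=O(\sqrt{nN})$.

For a source or sink $\sigma$, let $U_\sigma\in\mathbb Z^V$ count its final particles at each vertex. For a source $\sigma$ and a sink $\tau$, put $C_{\sigma\tau}:=\langle U_\sigma,U_\tau\rangle$. Let $\mathcal M$ be a maximal matching among the pairs with $C_{\sigma\tau}>0$. It can be found in time $O(ND)$: visit each occupied vertex, and greedily pair the unmatched sources and sinks that have a final particle there.

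**Lemma 13 (Large matching).** There is $c_1=c_1(\kappa)\in(0,1)$ such that $\mathbf P(|\mathcal M|\ge c_1N)\ge c_1$.

*Proof.* Let $\pi_0^+$ and $\pi_0^-$ be the distributions of the location of a uniformly chosen source and sink. Put $\pi^\pm:=P^T\pi_0^\pm$. Since $\lambda^T\le D^{-4}$, (5) gives
$$\|\pi^\pm\|_\infty\le\frac\kappa N\le\frac{D^2}n,\qquad\|\pi^\pm-\mathbf 1/n\|^2\le D^{-8}\frac\kappa N\le\frac{D^{-6}}n.$$
Write $\pi^\pm=\mathbf 1/n+(\pi^\pm-\mathbf 1/n)$ and use $D\geq2$. This yields
$$\frac1{2n}\le\langle\pi^+,\pi^-\rangle\le\frac2n,\qquad\sum_v\pi_v^+(\pi_v^-)^2\le\frac2{n^2}+\frac{2D^{-4}}{n^2}\le\frac4{n^2}.\tag{6}$$
The same bounds hold with the signs exchanged. Define
$$X:=\sum_{\sigma,\tau}C_{\sigma\tau},\qquad Y:=\sum_\sigma\Big(\sum_\tau C_{\sigma\tau}\Big)^2+\sum_\tau\Big(\sum_\sigma C_{\sigma\tau}\Big)^2.$$
By (5) and (6), $\mathbf EX=N^2D^2\langle\pi^+,\pi^-\rangle\ge N/2$. We claim that $\mathbf EY=O(N)$. By symmetry it suffices to treat the first sum in $Y$.

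For the terms with two different sinks, independence and Cauchy–Schwarz give
$$\mathbf E\sum_\sigma\sum_{\tau\ne\tau'}C_{\sigma\tau}C_{\sigma\tau'}\le\sum_\sigma\mathbf E\langle U_\sigma,ND\pi^-\rangle^2\le N^3D^4\sum_v\pi_v^+(\pi_v^-)^2\le64\kappa^2N.$$

It remains to bound $\mathbf E\sum_{\sigma,\tau} C_{\sigma\tau}^2$. Say that an ordered pair of final particles of one branching walk has *type* $i$ if their lineages are separate during exactly the last $i$ generations. Type $0$ means that they are the same particle. There are $D^2$ ordered pairs in all, and at most $D2^i$ of type $i$.

Let $\Pi_i^+(v,w)$ be the joint law of the positions of a pair of type $i$, for a uniformly chosen source. Define $\Pi_i^-$ in the same way for sinks. The first marginal of $\Pi_i^\pm$ is $\pi^\pm$. Given the whole trajectory of the first particle, the second takes $\ell i$ independent steps from the point of separation. So (4) gives
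$$\Pi_i^\pm(v,w)\le\pi_v^\pm\,(1/n+16^{-i}).$$
Apply this to whichever of $\Pi_i^+$ and $\Pi_j^-$ has the larger type, and sum the other over $w$:
$$\sum_{v,w}\Pi_i^+(v,w)\Pi_j^-(v,w)\le\langle\pi^+,\pi^-\rangle\Big(\frac1n+16^{-\max\{i,j\}}\Big)\le\frac2n\Big(\frac1n+4^{-i-j}\Big).$$
Summing over pairs of particles and using (5), we obtain
$$\mathbf E\sum_{\sigma,\tau}C_{\sigma\tau}^2\le\frac{2N^2}n\Big(\frac{D^4}n+4D^2\Big)\le32\kappa(\kappa+1)N.$$
This proves the claim.

By maximality, every pair with $C_{\sigma\tau}>0$ has a matched member. So $X$ is at most the total of the $2|\mathcal M|$ row and column sums of $C$ indexed by matched sources and sinks. Cauchy–Schwarz gives $X\le\sqrt{2|\mathcal M|Y}$, and a second application gives
$$\mathbf E|\mathcal M|\ge\frac{(\mathbf EX)^2}{2\,\mathbf EY}\ge2c_1N$$
for a suitable $c_1>0$. The lemma follows because $|\mathcal M|\le N$. ∎

### C.2 Energy of the connecting paths

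For each matched pair, choose two final particles that meet, one from the source and one from the sink. Erase the loops of their two trajectories. Send one unit from the source to the meeting point, and from there to the sink. Let $z$ be the sum of these flows. It is integral, and it can be computed in time $O(NT)=O(ND)$.

**Lemma 14 (Small energy).** We have $\mathbf E\|z\|^2=O(NT)$.

*Proof.* Write $z=z^++z^-$, separating the source paths from the sink paths. By symmetry it suffices to treat $z^+$.

Let $O_\sigma\in\mathbb Z^V$ count the visits to each vertex by *all* particles of the source $\sigma$, at times $0,\dots,T$. Each chosen path has at most $T$ edges. Two simple paths have no more common edges than common vertices. So, whichever paths were chosen,
$$\|z^+\|^2\le NT+\sum_{\sigma\ne\sigma'}\langle O_\sigma,O_{\sigma'}\rangle.$$
The vectors $O_\sigma$ are independent and nonnegative, so the expectation of the last sum is at most $\|\sum_\sigma\mathbf EO_\sigma\|^2$.

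At time $t$, a source has $\nu_t:=2^{\lceil t/\ell\rceil}$ particles. We have $\sum_{t\le T}\nu_t\le2\ell D$ and $\nu_t\lambda^t\le2\cdot8^{-t/\ell}$. Also $\|P^t\pi_0^+\|\le n^{-1/2}+\lambda^t\sqrt{\kappa/N}$. Therefore, by (5),
$$\Big\|\sum_\sigma\mathbf EO_\sigma\Big\|\le N\sum_{t=0}^T\nu_t\|P^t\pi_0^+\|\le\frac{2\ell ND}{\sqrt n}+O(\sqrt{N})=O(\sqrt N).$$
Hence $\mathbf E\|z^+\|^2\le NT+O(N)$. ∎

### C.3 Proof of Theorem 11

Put $\Psi(x):=x(1+\log(\kappa n/x))$, which is increasing on $(0,\kappa n]$. A trial with $N'$ sources has $T=O(1+\log(\kappa n/N'))$. By Lemmas 13 and 14 and Markov's inequality, there is a constant $C_1$ such that
$$|\mathcal M|\ge c_1N'\qquad\text{and}\qquad\|z\|^2\le C_1\Psi(N')$$
hold together with probability at least $c_1/2$.

The algorithm can check both conditions. It repeats the trial until they hold, keeps the resulting flow, removes the matched sources and sinks, and continues with the rest. After $j$ accepted trials, at most $(1-c_1)^jN$ sources remain. So the process ends, and the sum $z$ of the accepted flows is integral and satisfies $Az=q$.

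The expected running time is
$$\sum_{j\ge0}O\Big(\sqrt{n(1-c_1)^jN}\Big)=O(\sqrt{nN}).$$
Since $\Psi((1-c_1)^jN)\le(1-c_1)^j(1+O(j))\Psi(N)$, the triangle inequality gives
$$\|z\|\le\sum_{j\ge0}\sqrt{C_1\Psi\big((1-c_1)^jN\big)}=O\big(\sqrt{\Psi(N)}\big).$$
Finally, $\|z\|_0\le\|z\|^2$ because $z$ is integral. ∎
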